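# Hölder exponent 1/3 is the threshold for finite primal length in the hybrid Chen–Teboulle method

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the minimization of $f(x)+g(z)$ subject to $Ax=z$ in real Hilbert spaces, assuming that a saddle point exists. The method is Chen and Teboulle's decomposition with hybrid extra-gradient errors of relative size $\sigma$, and with steps satisfying $\inf\lambda_k>0$ and $\sigma^2+(1+\|A\|^2)\sup\lambda_k^2<1$. Linear convergence has been claimed when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are Lipschitz continuous at zero. We show that this fails even for strongly convex $f$ and $g$, and we find the rates that hold instead.

If $(\partial f)^{-1}$ is globally Hölder continuous with exponent $\alpha\in(0,1]$, the primal error is $O(N^{-\alpha/(1+\alpha)})$, and this is sharp in the worst case. For $\alpha>1/3$ the primal sequence has finite length, the errors are automatically summable, and the least residual in $N$ iterations is $O(1/N)$. In infinite dimension the first two properties can fail for every $\alpha\le1/3$. The third can fail for every $\alpha<1/3$.

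## 1. INTRODUCTION

Let $H_1,H_2$ be real Hilbert spaces, let $f:H_1\to(-\infty,+\infty]$ and $g:H_2\to(-\infty,+\infty]$ be closed proper convex functions, and let $A:H_1\to H_2$ be bounded and linear. Consider

$$\min\{f(x)+g(z):Ax=z\}.\tag{P}$$

Write $w=(x,z)$, $u=(w,y)$, $F(w)=f(x)+g(z)$ and $Kw=Ax-z$. The saddle points of the Lagrangian $F(w)+\langle y,Kw\rangle$ are the zeros of the maximal monotone operator

$$M(w,y)=(\partial F(w)+K^*y)\times\{-Kw\}.$$

In other words, they solve

$$-A^*y\in\partial f(x),\qquad y\in\partial g(z),\qquad Ax=z.\tag{S}$$

Rockafellar [11] obtained the proximal method of multipliers by applying the proximal point algorithm to $M$. Chen and Teboulle [5] decoupled its sub-problems by predicting the multiplier. They allowed summable errors and proved linear convergence when $M^{-1}$ is Lipschitz continuous at zero. Solodov [13] treated such decompositions by the hybrid extra-gradient method of Solodov and Svaiter [14], in which errors are relative. Larger steps were justified in [2, 9, 12].

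The article [1] uses the hybrid method in Hilbert spaces. Its Theorem 3 asserts a linear rate when $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are separately Lipschitz continuous at zero. (For $T^{-1}$, this means that $T$ has a unique zero $\bar x$ and that $\|x-\bar x\|\le L\|\xi\|$ for all small $\xi\in T(x)$.)

We ask how much the continuity of the separate inverses can give. For $0<\alpha\le1$, consider the hypothesis that $(\partial f)^{-1}$ is a globally $\alpha$-Hölder map. By the standard duality between smoothness and uniform convexity [16, Section 3.5], it is equivalent to the following condition, with $p=1+1/\alpha$ and some $\mu>0$:

$$\langle\xi-\xi',x-x'\rangle\ge\mu\|x-x'\|^p\quad\text{for all }\xi\in\partial f(x),\ \xi'\in\partial f(x').\tag{H}$$

The case $\alpha=1$ is strong convexity. If both $f$ and $g$ have this property, the hypothesis of [1] holds.

Under (H), the existence of a saddle point and the step condition (2.1) below, we prove the following worst-case orders after $N$ iterations.

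| | $\alpha>1/3$ | $\alpha=1/3$ | $\alpha<1/3$ |
|---|---|---|---|
| primal error | $N^{-\alpha/(1+\alpha)}$ | $N^{-1/4}$ | $N^{-\alpha/(1+\alpha)}$ |
| least residual | $N^{-1}$ | $N^{-1}$ | $N^{-(1+\alpha)/(2-2\alpha)}$ |
| primal path length | bounded | $\log N$ | $N^{(1-3\alpha)/(2-2\alpha)}$ |

The upper bounds need no further assumption on $g$. The lower bounds use constant steps, exact sub-problems, and functions $f,g$ that both satisfy (H). In particular, Theorem 3 of [1] is false. Its hypothesis does not even imply finite length.

For general monotone problems, the known residual order is $N^{-1/2}$. See Monteiro and Svaiter [10] for the hybrid method, and Lu and Yang [8] for the exact primal-dual method and tightness. Strong convexity alone is known not to give an error bound for multiplier methods [17, Appendix E].

The closest work is that of Davis and Yin [6] on Douglas–Rachford splitting and ADMM. With one strongly convex function, they bound the primal error of the splitting method by $o(N^{-1/2})$ at the best iterate and $o(N^{-1/4})$ at the last, and ask whether the first order holds for the whole sequence. They also obtain feasibility error $o(1/N)$ for ADMM under strong convexity and a step restriction. Our case $\alpha=1$ gives the whole-sequence order $N^{-1/2}$ for the Chen–Teboulle method, with relative errors and variable steps. To our knowledge, the threshold $1/3$ and the matching bounds on either side of it are new.

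Three classical ideas are used: comparing a monotone trajectory with its translates [3], comparing two discrete trajectories [7], and building a convex function from prescribed values and subgradients (see, e.g., [15]).

## 2. The Main Results

The enlargement [4] of a monotone operator $T$ is

$$T^\varepsilon(x)=\{\xi:\langle\xi-\xi',x-x'\rangle\ge-\varepsilon\ \text{ whenever }\xi'\in T(x')\}.$$

We assume that (S) has a solution $u^*=(w^*,y^*)$, that $\sigma\ge0$, and that

$$\lambda_k\ge\underline\lambda>0,\qquad \sigma^2+\lambda_k^2(1+\|A\|^2)\le\theta<1.\tag{2.1}$$

In particular, $\lambda_k<1$ and $\|A\|\le1/\underline\lambda$.

**Algorithm 1.** Given $u^k=(x^k,z^k,y^k)$:

1. Set $\tilde y^k=y^k+\lambda_k(Ax^k-z^k)$.
2. Find $\tilde x^k$, $\varepsilon_k\ge0$ and $\xi^k\in(\partial f)^{\varepsilon_k}(\tilde x^k)$ such that $x^{k+1}=x^k-\lambda_k(\xi^k+A^*\tilde y^k)$ satisfies
$$\|x^{k+1}-\tilde x^k\|^2+2\lambda_k\varepsilon_k\le\sigma^2\|\tilde x^k-x^k\|^2.$$
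3. Find $\tilde z^k$, $\varepsilon'_k\ge0$ and $\chi^k\in(\partial g)^{\varepsilon'_k}(\tilde z^k)$ such that $z^{k+1}=z^k-\lambda_k(\chi^k-\tilde y^k)$ satisfies
$$\|z^{k+1}-\tilde z^k\|^2+2\lambda_k\varepsilon'_k\le\sigma^2\|\tilde z^k-z^k\|^2.$$
4. Set $y^{k+1}=y^k+\lambda_k(A\tilde x^k-\tilde z^k)$.

The displayed formulas of [1] were missing from the copy consulted, so this is the standard form of the scheme that [1] describes. Call a run *exact* if $\tilde w^k=w^{k+1}$ and $\varepsilon_k=\varepsilon'_k=0$ for all $k$. Exact runs are those of Chen and Teboulle's method. Our counterexamples to linear convergence are exact, so they do not depend on the form of the error test.

Put
$$d^k=\tilde w^k-w^k,\qquad e_k=\varepsilon_k+\varepsilon'_k,\qquad V^k=(u^k-u^{k+1})/\lambda_k.$$
We call $\|V^k\|$ the residual. Let $\hat w^k=(I+\lambda_k\partial F)^{-1}(w^k-\lambda_kK^*\tilde y^k)$ be the exact solution of the two sub-problems. Every run has the following properties.

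**Property 1.** $V^k\in M^{e_k}(\tilde u^k)$ and $\|u^{k+1}-\tilde u^k\|^2+2\lambda_ke_k\le\theta\|d^k\|^2$.

The inclusion holds because the linear part of $M$ is skew. For the inequality, add the two error tests and use $y^{k+1}-\tilde y^k=\lambda_kKd^k$.

**Property 2.** If $U^{k+1}=(I+\lambda_kM)^{-1}U^k$, then

$$\|u^{k+1}-U^{k+1}\|^2+\|(\tilde u^k-u^k)-(U^{k+1}-U^k)\|^2\le\|u^k-U^k\|^2+\theta\|d^k\|^2.$$

Indeed, put $a=u^k-U^k$, $a^+=u^{k+1}-U^{k+1}$ and $\tilde a=\tilde u^k-U^{k+1}$. Property 1 gives $\langle a-a^+,\tilde a\rangle\ge-\lambda_ke_k$. Insert this in
$$\|a\|^2-\|a^+\|^2=\|\tilde a-a\|^2-\|\tilde a-a^+\|^2+2\langle a-a^+,\tilde a\rangle$$
and use Property 1 again.

**Property 3.** $\|u^k-u^*\|$ is nonincreasing, and $(1-\theta)\sum_k\|d^k\|^2\le\|u^0-u^*\|^2$.

This is Property 2 with $U^k\equiv u^*$.

**Property 4.** $\|w^{k+1}-w^k\|\le2\|d^k\|$ and $\|w^{k+1}-\hat w^k\|\le\sigma\|d^k\|$.

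The first inequality is immediate. For the second, the definition of the enlargement gives $\langle w^{k+1}-\hat w^k,\tilde w^k-\hat w^k\rangle\le\lambda_ke_k$. Hence $\|w^{k+1}-\hat w^k\|^2\le\|w^{k+1}-\tilde w^k\|^2+2\lambda_ke_k\le\sigma^2\|d^k\|^2$.

Define two exponents by

$$(\beta,\gamma)=\Big(1,\frac{1+3\alpha}{2}\Big)\ \text{ if }\alpha\ge\tfrac13,\qquad(\beta,\gamma)=\Big(\frac{1+\alpha}{2(1-\alpha)},\frac{2\alpha}{1-\alpha}\Big)\ \text{ if }\alpha\le\tfrac13.$$

They satisfy

$$\gamma=\beta(1+\alpha)-\frac{1-\alpha}2\le2,\qquad 2\beta-1=\min\{1,\gamma\}\ge\frac2p.\tag{2.2}$$

In Theorems 1 and 2, $C$ denotes constants that depend only on $\alpha,\mu,\underline\lambda,\theta$ and a bound $R$ for the initial distance to $u^*$. We begin with the sequence that appears in Property 2.

### Theorem 1

*Suppose that $f$ satisfies (H). Let $U^k=(W^k,Y^k)=(X^k,Z^k,Y^k)$ satisfy $U^{k+1}=(I+\lambda_kM)^{-1}U^k$, with steps as in (2.1) and $\|U^0-u^*\|\le R$. Then, for $N\ge1$,*

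$$\|U^{N+1}-U^N\|\le CN^{-\beta},\qquad\sum_{k\ge N}\|W^{k+1}-W^k\|^2\le CN^{-\gamma},\qquad\|W^N-w^*\|\le CN^{-1/p}.$$

**Proof.** Replace $F$ by $F(w^*+\cdot)-F(w^*)+\langle K^*y^*,\cdot\rangle$. This preserves (H) and lets us assume that $u^*=0$ and $F\ge F(0)=0$.

Let $t_0=0$ and $t_{k+1}=t_k+\lambda_k$, and let $U(t)$ be the piecewise linear curve with $U(t_k)=U^k$. For $t\in[t_k,t_{k+1})$ put
$$\bar U(t)=U^{k+1},\qquad\dot U(t)=v_k=\frac{U^{k+1}-U^k}{\lambda_k},\qquad l(t)=t_{k+1}-t,\qquad r(t)=\|\dot U(t)\|.$$
Then $0<l\le1$ and

$$-\dot U\in M(\bar U),\qquad\bar U=U+l\dot U,\qquad\dot Y=A\bar X-\bar Z.\tag{2.3}$$

*Step 1: basic estimates.* Monotonicity at $U^{k+1}$ and $0$ gives $\|U^{k+1}\|^2+\|U^{k+1}-U^k\|^2\le\|U^k\|^2$. Thus $\|U(t)\|\le R$, $r\le R/\underline\lambda$ and $\sum_k\|U^{k+1}-U^k\|^2\le R^2$. By (H) and (2.3),

$$\mu\|\bar X\|^p\le-\langle\dot U,\bar U\rangle\le-\tfrac12\tfrac{d}{dt}\|U\|^2,\qquad\|W\|\le C\|\bar X\|+2r.\tag{2.4}$$

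Monotonicity at $U^{k+1}$ and $U^{k+2}$ gives $\|v_{k+1}\|^2+\|v_{k+1}-v_k\|^2\le\|v_k\|^2$. So $r$ is nonincreasing, and the squared norms of the jumps of $\dot U$ after time $T$ sum to at most $r(T)^2$.

Let $0\le h\le\tau$ with $\tau\ge1$. An interval $(s,s+h]$ contains at most $1+\tau/\underline\lambda$ jumps, and each jump belongs to it for a set of $s$ of measure at most $\tau$. By Cauchy–Schwarz,

$$\int_T^\infty\|\dot U(s+h)-\dot U(s)\|^2ds\le C\tau^2r(T)^2.\tag{2.5}$$

*Step 2: translates.* Put $\rho_h(s)=\|U(s+h)-U(s)\|$, and let a prime denote evaluation at $s+h$. By (H),
$$-\langle\dot U'-\dot U,\bar U'-\bar U\rangle\ge\mu\|\bar X'-\bar X\|^p.$$
Also
$$\langle\dot U'-\dot U,\,l'\dot U'-l\dot U\rangle=\tfrac{l+l'}2\|\dot U'-\dot U\|^2+\tfrac{l'-l}2(r'^2-r^2)\ge-\tfrac12(r^2-r'^2).$$
Hence $\frac d{ds}\rho_h^2+2\mu\|\bar X'-\bar X\|^p\le r^2-r'^2$ almost everywhere. For $t\ge T$, integration gives

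$$\rho_h(t)^2+2\mu\int_T^t\|\bar X(s+h)-\bar X(s)\|^pds\le\rho_h(T)^2+h\,r(T)^2.\tag{2.6}$$

*Step 3: the primal speed.* Let $T\ge1$ and $\tau\ge2$, and let primes now refer to $s+\tau$. From (2.3),
$$\|W'-W\|\le\|\bar W'-\bar W\|+\|\dot U'-\dot U\|+\|\dot W\|\le C\|\bar X'-\bar X\|+2\|\dot U'-\dot U\|+\|\dot W\|.$$
Since $\tau\dot W(s)=W'-W-\int_0^\tau(\dot W(s+h)-\dot W(s))\,dh$, it follows that
$$\frac\tau2\|\dot W(s)\|\le C\|\bar X'-\bar X\|+2\|\dot U'-\dot U\|+\int_0^\tau\|\dot U(s+h)-\dot U(s)\|\,dh.$$
Square this and integrate over $[T,2T]$. Use (2.5), Hölder's inequality, and (2.6) with $\rho_\tau(T)\le\tau r(T)$. The result is

$$I(T):=\int_T^{2T}\|\dot W\|^2\le C\Big[\tau^{-2}T^{1-2/p}(\tau r(T))^{4/p}+\tau^2r(T)^2\Big].$$

If $r(T)=0$, then $I(T)=0$. Otherwise take $\tau^2=C_0(T/r(T)^2)^{(1-\alpha)/2}$, with $C_0$ large enough that $\tau\ge2$. Since $1-2/p=(1-\alpha)/(1+\alpha)$, the two terms have the same order, and

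$$I(T)\le CT^{(1-\alpha)/2}r(T)^{1+\alpha}.\tag{2.7}$$

*Step 4: the residual.* Let $\Lambda(t)=F(\bar W(t))+\langle\bar Y(t),K\bar W(t)\rangle$. We have $-\dot W-K^*\bar Y\in\partial F(\bar W)$ and $K\bar W=\dot Y$. The subgradient inequality therefore gives

$$\Lambda(t)-\Lambda(s)\ge\langle\dot Y(t),\bar Y(t)-\bar Y(s)\rangle-\langle\dot W(s),\bar W(t)-\bar W(s)\rangle.\tag{2.8}$$

The same inequality at $w=0$, together with $F\ge0$ and (2.3), gives $\langle\dot Y,Y\rangle\le\Lambda\le-\langle\dot W,W\rangle$. Consequently

$$|\Lambda|\le Rr,\qquad\Big|\int_s^{s+h}\Lambda\Big|\le R\rho_h(s).\tag{2.9}$$

With $s=t_k$ and $t=t_{k+1}$, (2.8) yields
$$\lambda_{k+1}\|\dot Y(t_{k+1})\|^2\le\Lambda(t_{k+1})-\Lambda(t_k)+\tfrac12\big(\|\dot W(t_k)\|^2+\|\dot W(t_{k+1})\|^2\big).$$
Sum over those $k$ with $T<t_{k+1}\le2T$. The two end intervals contribute at most $Cr(T)^2\le Cr(T)$, so
$$Tr(2T)^2\le\int_T^{2T}r^2\le C\big(r(T)+I(T)\big).$$

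Put $\phi(T)=T^\beta r(T)$. If $\alpha<1$, then (2.7) and (2.2) give
$$\phi(2T)^2\le C\big(\phi(T)+\phi(T)^{1+\alpha}\big).$$
If $\alpha=1$, then $I(T)\le Cr(T)$, and so $\phi(2T)^2\le C\phi(T)$. In both cases $\phi(2^j)$ is bounded. Using the monotonicity of $r$, and summing (2.7) over dyadic intervals, we obtain

$$r(T)\le CT^{-\beta},\qquad\int_T^\infty\|\dot W\|^2\le CT^{-\gamma}\qquad(T\ge1).\tag{2.10}$$

*Step 5: the distance.* Define
$$P_\tau(T)=\sup\{\rho_h(s):s\ge T,\ 0\le h\le\tau\}\le2R.$$
For $s\ge T$ and $t=s+h$, removing the bars in (2.8) costs at most $4r(T)^2$. Thus, almost everywhere,
$$\Lambda(s+h)-\Lambda(s)\ge\tfrac12\partial_h\|Y(s+h)-Y(s)\|^2-\tfrac12(\partial_h-\partial_s)\|W(s+h)-W(s)\|^2-4r(T)^2.$$
Integrate over $[T,2T]\times[0,\tau]$. By (2.9), the left side contributes at most $2R\tau P_\tau(T)$. The boundary term produced by $\partial_s$ costs at most $\frac12\int_0^\tau\rho_h(T)^2dh\le R\tau P_\tau(T)$. Hence
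$$\int_T^{2T}\rho_\tau^2\le2\int_T^{2T}\|W(s+\tau)-W(s)\|^2ds+6R\tau P_\tau(T)+8T\tau r(T)^2.$$

Let $T\ge1$ and $\tau\le T$. By (2.10) and (2.2), $Tr(T)^2\le CT^{-2/p}$. By (2.4) and Hölder's inequality, $\int_T^{3T}\|W\|^2\le CT^{1-2/p}$. By (2.6), $\rho_\tau(t)^2\le\rho_\tau(s)^2+\tau r(T)^2$ whenever $T\le s\le2T\le t$. The same estimates hold with any $h\le\tau$ in place of $\tau$, so
$$P_\tau(2T)^2\le C\Big(T^{-2/p}+\frac\tau TP_\tau(T)\Big).$$

Fix $\tau\ge1$ and put $\psi(T)=P_\tau(T)/(T^{-1/p}+\tau/T)$. Then $\psi(\tau)\le2R$, and $\psi(2T)^2\le C(1+\psi(T))$ for $T\ge\tau$. So $\psi(2^j\tau)$ is bounded independently of $j$ and $\tau$. As $P_\tau$ is nonincreasing,
$$P_\tau(T)\le C(T^{-1/p}+\tau/T)\qquad(1\le\tau\le T).$$

Take $\tau=T^{1-1/p}$, so that $P_\tau(T)\le CT^{-1/p}$. By (2.4), $\mu\int_T^{T+\tau}\|\bar X\|^p\le RP_\tau(T)$. Hence $\|\bar X(s)\|^p\le C/T$ for some $s\in[T,T+\tau]$. By (2.4) and (2.10),
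$$\|W(T)\|\le\|W(s)\|+P_\tau(T)\le CT^{-1/p}.$$

Finally take $T=t_N\ge\underline\lambda N$ here and in (2.10). The indices with $t_N<1$ are covered by Step 1. ∎

The next theorem transfers these estimates to Algorithm 1, with no loss in the exponents.

### Theorem 2

*Suppose that $f$ satisfies (H), that (2.1) holds, and that $\|u^0-u^*\|\le R$. Then every run of Algorithm 1 satisfies, for $N\ge1$,*

$$\|w^N-w^*\|\le CN^{-1/p},\qquad\sum_{k\ge N}\|d^k\|^2\le CN^{-\gamma},\qquad\sum_{k\ge N}\big(\|V^k\|^2+e_k\big)\le CN^{1-2\beta}.$$

*In particular, $\min_{N\le k<2N}(\|V^k\|^2+e_k)\le CN^{-2\beta}$.*

**Proof.** Let $S_n=\sum_{k\ge n}\|d^k\|^2$, which is bounded by Property 3. Fix an integer $J\ge16/(1-\theta)$, and let $N=Jm$ with $m\ge1$ an integer. Split $[N,2N)$ into $J$ blocks of length $m$. On one of them, say $[n,n+m)$, the sum of $\|d^k\|^2$ is at most $S_N/J$.

Start the sequence of Theorem 1 at $U^n=u^n$, with steps $\lambda_n,\lambda_{n+1},\dots$. Property 3 gives $\|U^n-u^*\|\le R$, and Property 2 gives
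$$\|u^{n+m}-U^{n+m}\|^2\le S_N/J.$$
Now sum Property 2 over $k\ge n+m$, using
$$\|d-b\|^2\ge\frac{1+\theta}2\|d\|^2-\frac{1+\theta}{1-\theta}\|b\|^2$$
with $d=d^k$ and $b=W^{k+1}-W^k$. By Theorem 1,
$$\frac{1-\theta}2S_{n+m}\le\frac{S_N}J+Cm^{-\gamma}.$$
Thus $S_{2N}\le S_N/8+CN^{-\gamma}$. Since $\gamma\le2$,
$$(2N)^\gamma S_{2N}\le\tfrac12N^\gamma S_N+C.$$
Iteration along $N=2^jJ$ and monotonicity give $S_N\le CN^{-\gamma}$ for all $N$.

For the other two estimates we may assume $N\ge2$. Start the comparison sequence at $U^n=u^n$ with $n=\lfloor N/2\rfloor$. Property 2 gives
$$\|u^N-U^N\|^2+\sum_{k\ge N}\|(\tilde u^k-u^k)-(U^{k+1}-U^k)\|^2\le S_n\le CN^{-\gamma}.$$
Theorem 1 and (2.2) now imply
$$\|w^N-w^*\|\le CN^{-1/p},\qquad\sum_{k\ge N}\|\tilde u^k-u^k\|^2\le CN^{1-2\beta}.$$
By Property 1, $\|V^k\|^2+e_k\le C\|\tilde u^k-u^k\|^2$, which completes the proof. ∎

For an exact run with constant step, the method is a proximal point algorithm in an equivalent norm [2]. Its increments are nonincreasing in that norm. In this case Theorem 2 gives $\|V^N\|\le CN^{-\beta}$ at every iterate.

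We turn to the lower bounds. The examples are spirals, in which one coordinate decays slowly while two others rotate. For $\alpha>1/3$ the rotation is kept alive by a quadratic form that may be indefinite. The slow coordinate supplies enough convexity along the orbit to replace this form by a uniformly convex function.

### Theorem 3

*Let $0<\alpha\le1$, $2\le q\le p$, $\lambda>0$ and $\sigma\ge0$, with $\sigma^2+\lambda^2<1$. There are $c,\mu>0$, $\theta<1$ and $n_0\ge2$ with the following property.*

*For every nonnegative sequence $(\eta_n)_{n\ge n_0}$ with $\sum\eta_n^2\le1$, there is a problem (P) on $H_1=H_2=\ell^2$ such that:*

1. *$f$ and $g$ are finite and continuous, both satisfy (H), and $u^*=0$ solves (S);*
2. *the steps $\lambda_k=\lambda$ satisfy (2.1);*
3. *some exact run with $\|u^0\|\le1$ satisfies, for all $N=2^n$ with $n\ge n_0$ and all $0\le k\le2N$,*

$$\|x^k\|\ge c\eta_nN^{-1/q},\qquad\|x^{k+1}-x^k\|\ge c\eta_nN^{-(1+\gamma)/2},\qquad\|V^k\|\ge c\eta_nN^{-\beta}.\tag{2.11}$$

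*If $q=2$ and $\alpha\ge1/3$, then $(\partial f)^{-1}$ and $(\partial g)^{-1}$ are also Lipschitz continuous at zero. If only one $\eta_n$ is nonzero, $\ell^2$ can be replaced by $\mathbb R^3$.*

Taking $q=p$ and a single $\eta_n=1$ shows that all the orders in Theorem 2 are sharp in the worst case.

**Proof.** Choose $0<\kappa\le1/6$ with $\theta:=\sigma^2+\lambda^2+\kappa^2<1$. Put
$$\delta_n=2^{-n},\qquad a_n=\delta_n^{(1+\gamma)/p}.$$
Choose $n_0$ so that $\delta_{n_0}\le\kappa^2/16$ and $\sum_{n\ge n_0}(\delta_n^{2/q}+2a_n^2)\le1/2$.

*Step 1: one block.* Let $\omega>0$, let $b$ be real, and let $\zeta\ne1$ solve

$$(1+b)\zeta^2-(2+b-2\omega^2)\zeta+1-\omega^2=0.\tag{2.12}$$

By substitution, $x^k=x^0\zeta^k$ and $y^k=\frac{\omega\zeta}{\zeta-1}x^k$ satisfy

$$bx^{k+1}=x^k-x^{k+1}-\omega(y^k+\omega x^k),\qquad y^{k+1}=y^k+\omega x^{k+1}.\tag{2.13}$$

Fix $n$ and omit it from the notation. We use two such solutions, one in $\mathbb R$ and one in $\mathbb C=\mathbb R^2$.

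For the first, take
$$\omega_1=\kappa\delta^{1-1/q},\qquad b_1=\frac{\delta^2+\omega_1^2(1-2\delta)}{\delta(1-\delta)},\qquad x_1^k=\eta\delta^{1/q}(1-\delta)^k.$$
Here $\zeta=1-\delta$ solves (2.12). Moreover, $\frac12\kappa^2\delta^{1-2/q}\le b_1\le1$ and $|y_1^k|\le\kappa\eta$.

For the second, take
$$\omega_2=\kappa a^{(p-2)/2},\qquad b_2=\frac{1-\omega_2^2}{(1-\delta)^2}-1.$$
We have $a^{p-2}=\delta^{3(1-\alpha)/2}$ if $\alpha\ge1/3$, and $a^{p-2}=\delta$ if $\alpha\le1/3$. Thus $4\delta\le\kappa\delta^{1/2}\le\omega_2\le\kappa$. Also $-\omega_2^2\le b_2\le4\delta$, so $|b_2|\le\omega_2$.

The discriminant $b_2^2-4\omega_2^2(1-\omega_2^2)$ of (2.12) is therefore negative. Let $\zeta$ be either root. The product of the roots and the value of the polynomial at $1$ give
$$|\zeta|=1-\delta,\qquad|1-\zeta|=\frac{\omega_2(1-\delta)}{\sqrt{1-\omega_2^2}}\in[\omega_2/2,\,2\omega_2].$$
Put $x_2^k=\eta a\zeta^k$. Then $|y_2^k|\le|x_2^k|\le\eta a$.

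*Step 2: convexity along the orbit.* Set $x^\infty=0$. For $0\le i<j\le\infty$, let $(h_1,h_2)=(x_1^i-x_1^j,\,x_2^i-x_2^j)$. We claim that

$$b_1|h_1|^2+b_2|h_2|^2\ge\frac{\kappa^2}4\big(\delta^{1-2/q}|h_1|^2+a^{p-2}|h_2|^2\big).\tag{2.14}$$

If $\alpha\le1/3$, this follows from $b_2\ge2\delta-\delta^2-\kappa^2\delta\ge\omega_2^2$.

If $\alpha\ge1/3$, summing increments gives
$$|h_2|\le2\eta a\omega_2\sum_{k=i}^{j-1}(1-\delta)^k=\frac{2a\omega_2}{\delta^{1+1/q}}|h_1|.$$
In this case $a=\delta^{3\alpha/2}$, so $a^2\omega_2^4=\kappa^4\delta^3$. Hence
$$b_1|h_1|^2\ge\frac{\kappa^2\delta^3}{8a^2\omega_2^2}|h_2|^2=\frac{\omega_2^2}{8\kappa^2}|h_2|^2\ge4\omega_2^2|h_2|^2.$$
Since $b_2\ge-\omega_2^2$, the left side of (2.14) is at least $\frac12b_1|h_1|^2+\omega_2^2|h_2|^2$. The claim follows.

*Step 3: the direct sum.* Let $H_1=H_2$ be the Hilbert sum of the blocks $\mathbb R\times\mathbb C$, $n\ge n_0$. Blocks with $\eta_n=0$ may be dropped. Let $\lambda A$ and $B$ be the diagonal operators with entries $(\omega_1,\omega_2)$ and $(b_1,b_2)$ in each block. Then $B$ is bounded and self-adjoint, and $\lambda\|A\|\le\kappa$, so (2.1) holds. Assemble the blocks into $x^k$ and $y^k$, and put $z^k=0$. Our choices give $\|u^k\|\le1$.

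We need an elementary inequality. Suppose that $m_n$ is a positive geometric sequence with ratio $\nu<1$, and that $|h_n|\le2m_n$. Then

$$\sum_nm_n^{p-2}|h_n|^2\ge\tfrac12\epsilon^{p-2}\|h\|^p,\qquad\epsilon^2=(1-\nu^2)/8.\tag{2.15}$$

Indeed, the indices with $m_n<\epsilon\|h\|$ carry at most half of $\|h\|^2$, and the remaining indices give (2.15).

Apply this to the first coordinates with $m_n=\delta_n^{1/p}$, which is allowed because $q\le p$. Apply it to the second coordinates with $m_n=a_n$. With $Q(x)=\frac12\langle Bx,x\rangle$, (2.14) yields

$$Q(x^i-x^j)\ge c_1\|x^i-x^j\|^p\qquad(0\le i,j\le\infty),\tag{2.16}$$

where $0<c_1\le\kappa^2/32$ is independent of $(\eta_n)$.

If $q=2$ and $\alpha\ge1/3$, then $|x_2^k|\le|x_1^k|$ in every block. So (2.14) with $j=\infty$ also gives

$$Q(x^k)\ge\tfrac{\kappa^2}{16}\|x^k\|^2\ge c_1\big(\|x^k\|^2+\|x^k\|^p\big).\tag{2.17}$$

*Step 4: the functions.* For $0\le j\le\infty$, define
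$$f_j(x)=Q(x^j)+\langle Bx^j,x-x^j\rangle+c_1\|x-x^j\|^p.$$
If $q=2$ and $\alpha\ge1/3$, add $c_1\|x\|^2$ to $f_\infty$. Set
$$f=\lambda^{-1}\sup_jf_j,\qquad g(z)=2\|z\|+\lambda^{-1}c_1\|z\|^p.$$
These functions are convex and bounded on bounded sets, hence continuous.

By (2.16), and by (2.17) for the modified $f_\infty$, we have $f_j(x^i)\le Q(x^i)=f_i(x^i)$ for all $i,j$. Therefore $\lambda^{-1}Bx^i\in\partial f(x^i)$ for every $i$. In particular, $f(0)=0$ and $0\in\partial f(0)$, so $u^*=0$ solves (S).

Clarkson's inequality for $p\ge2$ gives
$$f_j\Big(\frac{x+x'}2\Big)\le\frac{f_j(x)+f_j(x')}2-c_1\Big\|\frac{x-x'}2\Big\|^p.$$
This passes to the supremum. Thus, for $\xi\in\partial f(x)$,
$$\langle\xi,x'-x\rangle\le2\Big(f\Big(\frac{x+x'}2\Big)-f(x)\Big)\le f(x')-f(x)-2^{1-p}\lambda^{-1}c_1\|x-x'\|^p.$$
Adding the symmetric inequality proves (H) with $\mu=2^{2-p}c_1/\lambda$. The same argument applies to $g$.

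The map $(\partial g)^{-1}$ vanishes near zero. If $q=2$ and $\alpha\ge1/3$, then $\lambda^{-1}c_1\|x\|^2\le f(x)\le\langle\xi,x\rangle$ for all $\xi\in\partial f(x)$. In that case both inverses are Lipschitz continuous at zero.

Since $\|\tilde y^k\|\le1+\kappa\le2$, we have $\tilde y^k\in\partial g(0)$. Together with (2.13), this shows that $(u^k)$ is an exact run, with $\xi^k=\lambda^{-1}Bx^{k+1}$ and $\chi^k=\tilde y^k$.

Finally, let $N=1/\delta$ and $k\le2N$. Then $(1-\delta)^{k+1}$ is bounded below by an absolute positive constant. In block $n$ we therefore have
$$|x_1^k|\ge c\eta\delta^{1/q},\qquad|x_2^{k+1}-x_2^k|\ge c\eta a\omega_2=c\kappa\eta\delta^{(1+\gamma)/2},\qquad|y_1^{k+1}-y_1^k|\ge c\kappa\eta\delta.$$
As $\beta=\min\{1,(1+\gamma)/2\}$, these inequalities give (2.11) after decreasing $c$. ∎

We can now state the threshold. Let $\Gamma_N$ equal $1$, $\log N$ or $N^{(1-3\alpha)/(2-2\alpha)}$, according as $\alpha>1/3$, $\alpha=1/3$ or $\alpha<1/3$.

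### Theorem 4

*(a) Under the assumptions of Theorem 2, the primal length and the accumulated error satisfy*
$$\sum_{k<N}\|w^{k+1}-w^k\|=O(\Gamma_N),\qquad\sum_{k<N}\|w^{k+1}-\hat w^k\|=O(\Gamma_N).$$
*In particular, both series converge when $\alpha>1/3$.*

*For (b) and (c), fix $\lambda>0$ and $\sigma\ge0$ with $\sigma^2+\lambda^2<1$. All the problems below are posed on $\ell^2$, have a saddle point, and satisfy (2.1) with $\lambda_k=\lambda$.*

*(b) Let $\alpha\le1/3$. There is a problem, with $f$ and $g$ satisfying (H), on which an exact run has primal length at least $c\Gamma_N$ for all large $N$. If $\sigma>0$, there is also such a problem with a run whose accumulated error is at least $c\Gamma_N$ for all large $N$.*

*(c) There is a problem with $f$ and $g$ strongly convex on which an exact run satisfies*
$$\|x^k-x^*\|\ge\frac{c}{\sqrt k\,\log k}\quad\text{for all large }k.$$
*There is also a problem on which both inverse subdifferentials are Lipschitz continuous at zero and globally $1/3$-Hölder, and an exact run has infinite primal length.*

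**Proof.** (a) Theorem 2 and Cauchy–Schwarz give
$$\sum_{k=N}^{2N-1}\|d^k\|\le CN^{(1-\gamma)/2}.$$
The exponent is $(1-3\alpha)/4$ for $\alpha\ge1/3$, and $(1-3\alpha)/(2-2\alpha)$ for $\alpha\le1/3$. Sum over dyadic blocks and use Property 4.

(b) Repeat the construction of Theorem 3 with only the complex coordinates, with $\eta_n=1$ for all $n$, and without modifying $f_\infty$. The bound $\|u^k\|\le1$ still holds because $2\sum a_n^2\le1/2$. Inequality (2.16) still holds because $b_2\ge\omega_2^2$ when $\alpha\le1/3$. For $N=2^n$, the resulting exact run has length at least $cN^{(1-\gamma)/2}$ on $[N,2N)$. Summing proves the first assertion.

For the second, add a real coordinate $s$ to $H_1$, let $A$ ignore it, and add $2\lambda^{-1}|s|+|s|^p$ to $f$. Condition (H) is preserved, with a smaller $\mu$ if necessary. Keep the run above in the old coordinates, and take
$$s^0=0,\qquad\tilde s^k=0,\qquad s^{k+1}=\sigma\|x^{k+1}-x^k\|\in[0,2].$$
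The required subgradient $(s^k-s^{k+1})/\lambda$ belongs to $[-2/\lambda,2/\lambda]$, and the error test holds with $\varepsilon_k=0$. The exact sub-problem has solution $0$ in the new coordinate. So the error at step $k$ is $\sigma\|x^{k+1}-x^k\|$, and the assertion follows.

(c) Use Theorem 3 with $q=2$ and $\eta_n=1/n$. For $\alpha=1$, apply the first inequality in (2.11) with $2^{n-1}<k\le2^n$. For $\alpha=1/3$ we have $\gamma=1$, so the second inequality gives length at least $c/n$ on $[2^n,2^{n+1})$. The sum of these lengths diverges. ∎

In both problems of (c), the primal solution is unique and the hypothesis of [1] on the two inverses holds. Neither run converges linearly to any saddle point. Since $\lambda$ and $\kappa$ can be chosen arbitrarily small, the examples can also be made to satisfy Chen and Teboulle's original restriction $\lambda<1/(2\max\{\|A\|,1\})$.
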